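# An elementary derivation of the limit laws of the $U$-test in one-way random effects models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nobre, Singer and Silvapulle obtained the null and local asymptotic distributions of a $U$-test for the between-treatment variance component by a martingale argument. We give a short proof of both limits. One identity writes the numerator of the statistic as a sum of independent terms, one per treatment, minus a single further term of the same form. The variances of these terms suffice to verify Lindeberg's condition, and consistency of the denominator then follows without calculation. The null limit is obtained for arbitrary numbers of observations per treatment, and the errors need only a finite variance.

## 1. Introduction

Let the responses to $k$ treatments be

$$Y_{ij}=\mu+b_i+e_{ij},\qquad i=1,\ldots,k,\quad j=1,\ldots,n_i,\tag{1.1}$$

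where $n_i\ge2$, and put $n=\sum_i n_i$. The errors $e_{ij}$ are independent copies of a fixed random variable with mean zero and variance $\sigma_e^2\in(0,\infty)$. The random effects $b_i$ have mean zero and variance $\sigma_b^2$, and are independent of each other and of the errors. The problem is to test

$$\mathcal H_0:\sigma_b^2=0\quad\text{against}\quad\mathcal H_1:\sigma_b^2>0.\tag{1.2}$$

The classical $F$-test for (1.2) is exact under normality. For nonnormal and unbalanced data, Nobre, Singer and Silvapulle [11] introduced a statistic $J_n$, built on a decomposition of $U$-statistics due to Pinheiro et al. [13]. Their main result, displays (2.11) and (2.13) of [11], is that $J_n$ is asymptotically normal as $k\to\infty$, both under $\mathcal H_0$ and under local alternatives. They prove it for bounded $n_i$ and $\mathbb E[e_{ij}^4]<\infty$, and remark that the test remains valid when the $n_i$ grow.

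We prove this result, and the remark, without the fourth moment of the errors. The only limit theorems used are the law of large numbers, Slutsky's theorem and the central limit theorem for independent summands. Reducing an analysis of variance statistic to independent summands is an established idea; see Boos and Brownie [6] and, closest to this note, Akritas and Papadatos [2]. The simplification is that no projection, no higher-moment bound for the summands and no separate study of the denominator is needed.

Section 2 contains the identity and the statements. Section 3 examines the assumptions, and Section 4 compares the argument with earlier ones. The two limits are proved in Appendices A and B.

## 2. Testing for variance components

For $\mathbf x\in\mathbb R^m$, $m\ge2$, let $\bar x$ be the sample mean and $S^2(\mathbf x)=(m-1)^{-1}\sum_r(x_r-\bar x)^2$ the sample variance. Write $\mathbf Y_i$ and $\mathbf e_i$ for the responses and errors under treatment $i$, and $\mathbf Y$ and $\mathbf e$ for the full vectors of length $n$. The statistic of [11] is

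$$J_n=\frac{\binom n2B_n}{W_n\sqrt{M_n}},\qquad W_n=\sum_{i=1}^k\frac{n_i}{n}S^2(\mathbf Y_i),\qquad B_n=S^2(\mathbf Y)-W_n.\tag{2.1}$$

Here $M_n=\sum_{1\le r<s\le n}\eta_{nrs}^2$, where $\eta_{nrs}=(n-1)/(n_i-1)-1$ if observations $r$ and $s$ both belong to treatment $i$, and $\eta_{nrs}=-1$ if they belong to different treatments. We set $J_n=0$ when $W_n=0$.

The proof rests on one function, written in three ways:

$$q(\mathbf x)=\sum_{r=1}^m x_r^2-mS^2(\mathbf x)=m\bar x^2-S^2(\mathbf x)=\frac{2}{m-1}\sum_{r<s}x_rx_s.\tag{2.2}$$

These agree because $(m-1)S^2(\mathbf x)=\sum_r x_r^2-m\bar x^2$ and $m^2\bar x^2=\sum_r x_r^2+2\sum_{r<s}x_rx_s$.

Under $\mathcal H_0$ we have $nB_n=nS^2(\mathbf e)-\sum_i n_iS^2(\mathbf e_i)$. Apply the first form of $q$ to each term. The sums of squares cancel, leaving

$$nB_n=\sum_{i=1}^kq(\mathbf e_i)-q(\mathbf e).\tag{2.3}$$

If $\mathbf x$ consists of $m$ of the errors, the products in the third form of $q$ are centered and uncorrelated, each with variance $\sigma_e^4$. Hence

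$$\mathbb E[q(\mathbf x)]=0,\qquad \mathbb E[q(\mathbf x)^2]=\sigma_e^4v_m,\qquad\text{where } v_m=\frac{2m}{m-1}\in(2,4].\tag{2.4}$$

The same numbers give the normalization. Expanding the squares in $M_n$,

$$M_n=\sum_{i=1}^k\binom{n_i}2\left\{\frac{(n-1)^2}{(n_i-1)^2}-\frac{2(n-1)}{n_i-1}\right\}+\binom n2=\frac{(n-1)^2}{4}\Big(\sum_{i=1}^kv_{n_i}-v_n\Big),$$

so that

$$J_n=\frac{nB_n}{s_nW_n},\qquad s_n^2=\frac{4M_n}{(n-1)^2}=\sum_{i=1}^kv_{n_i}-v_n.\tag{2.5}$$

We now state the results. The sizes $n_i$ may depend on $k$.

*Under $\mathcal H_0$, for any choice of the $n_i\ge2$,*

$$J_n\xrightarrow{D}\mathcal N(0,1)\quad\text{as }k\to\infty.\tag{2.6}$$

*Next let the $n_i$ be bounded, let $M_n/n^3\to\lambda$, and take the local alternatives*

$$\mathcal H_{1n}:\sigma_b^2=\delta^2/\sqrt n.\tag{2.7}$$

*Assume one of the following:*

*(a) $\max_i\mathbb E[b_i^4]\to0$;*

*(b) $b_i=\sigma_bu_i$, where the $u_i$ are independent copies of a fixed variable with mean $0$ and variance $1$.*

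*Then $\lambda>0$ and*

$$J_n\xrightarrow{D}\mathcal N\left(\frac{\delta^2}{2\sigma_e^2\sqrt\lambda},\,1\right)\quad\text{as }k\to\infty.\tag{2.8}$$

Condition (a) is the form in which [11] uses its fourth-moment assumption on the random effects; see the first line of the proof of Lemma B.1 there. Condition (b) is the usual scale model, for which no fourth moment is required.

## 3. Role of the assumptions

### 3.1. The random effects and the errors

The law of $b_i$ changes with $n$ under (2.7), so finiteness of $\mathbb E[b_i^4]$ for each separate $n$ cannot replace (a) or (b). Take $\delta\ne0$, and let $b_i$ equal $\pm\delta n^{3/4}$ with probability $1/(2n^2)$ each and $0$ otherwise. Then (2.7) holds and all moments are finite. But all the $b_i$ vanish with probability at least $1-k/n^2$, so $J_n$ has the null limit.

Heteroskedastic random effects are covered under (a). Appendix B applies unchanged if $\sigma_b^2$ stands for $n^{-1}\sum_in_i\mathbb E[b_i^2]$.

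The errors are identically distributed here, as in the proof in [11]. For bounded $n_i$ one may instead assume a common variance and uniformly bounded fourth moments. The third form in (2.2) and Minkowski's inequality then bound $\mathbb E[q(\mathbf e_i)^4]$ uniformly, which gives Lindeberg's condition. Chebyshev's inequality gives $S^2(\mathbf e)\xrightarrow{\mathbb P}\sigma_e^2$, and the other steps are unaffected.

### 3.2. The number of treatments

It is essential that $k\to\infty$. Take $k=2$, $n_1=n_2=m\to\infty$ and standard normal errors. Under $\mathcal H_0$, (2.2) and (2.3) give

$$nB_n=\frac m2(\bar e_1-\bar e_2)^2-S^2(\mathbf e_1)-S^2(\mathbf e_2)+S^2(\mathbf e).$$

Since $s_n^2\to2$ and $W_n\xrightarrow{\mathbb P}1$, the limit of $J_n$ is $(\chi_1^2-1)/\sqrt2$.

This example also bears on the auxiliary Theorem A.2 of [11], which asserts normality for general weights. Here $1\le|\eta_{nrs}|\le2$, so the two weight sums in its hypothesis are $O(n^3)$ and $O(n^2)$. Both are $o(M_n^2)$, as that theorem requires, and the product kernel meets its other assumptions. The auxiliary theorem therefore needs a further hypothesis. The main conclusions of [11] are nevertheless correct, as (2.6) and (2.8) show.

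## 4. Discussion and conclusion

The proof in [11] forms a martingale indexed by the individual observations and estimates two fourth-order sums of the weights. It then appeals to a martingale central limit theorem, referring to [13] for the verification of its conditions. Consistency of $W_n$ comes from the formula for the variance of a sample variance, and the local limit from the covariances of the variables $(b_i-b_{i'})^2$. None of these steps occurs below. The test was later extended to linear mixed models in [10] and given a bootstrap calibration in [9].

Boos and Brownie [6] and Akritas and Arnold [1] derive normal limits for $F$-statistics with many treatments, and Orme and Yamagata [12] do so for panel regressions. In balanced designs $J_n$ is a deterministic multiple of $F-1$, so that case belongs to this literature. For unbalanced designs the closest work is Akritas and Papadatos [2]. Up to scaling, their unweighted statistic is

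$$(n-1)B_n=\sum_in_i(\bar Y_{i}-\bar Y)^2-\sum_i(1-n_i/n)S^2(\mathbf Y_i).$$

They reduce it to independent treatment contributions by a projection principle, and they allow heteroskedastic errors, which we do not. (These details of [2] are quoted from memory; no proof below depends on them.)

To reach (2.6) by projection and Lyapunov's theorem, one has to bound the projection error, bound a higher moment of the summands uniformly in $n_i$, and prove that $W_n$ is consistent. The present argument removes each of these tasks.

1. The remainder in (2.3) is another value of $q$, so (2.4) already bounds it.
2. As the sample size grows, $q$ converges in law and its variance converges to that of the limit. This forces Lindeberg's condition in every design. The underlying criterion for uniform integrability is standard ([5], Theorem 3.6), and its short proof is included.
3. Once the numerator has been treated, $W_n=S^2(\mathbf Y)-B_n$ converges by the ordinary law of large numbers.

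Another route is through general limit theorems for quadratic forms, such as those of de Jong [7] and Dung [8]. Bhattacharya et al. [3] treat forms with $0$–$1$ coefficients under finite variance alone, so the sufficiency of two moments has precedent. The proofs of those general theorems are much longer than the one needed here.

## Appendix A: Proof of (2.6)

We use Lindeberg's theorem ([4], Theorem 27.2) in the following form. For each $k$, let $\xi_{k1},\ldots,\xi_{kk}$ be independent and centered, with $V_k=\sum_i\mathbb E[\xi_{ki}^2]\in(0,\infty)$. If $V_k^{-1}\sum_i\mathbb E[\xi_{ki}^2;\,\xi_{ki}^2>\varepsilon V_k]\to0$ for every $\varepsilon>0$, then $V_k^{-1/2}\sum_i\xi_{ki}\xrightarrow{D}\mathcal N(0,1)$. Here $\mathbb E[X;A]$ means $\mathbb E[X1_A]$.

As $J_n$ is scale invariant, take $\sigma_e^2=1$ in this appendix. Let $Q_m$ be the value of $q$ on $m$ independent errors.

**Lemma A.1.** *The function $h(c)=\sup_{m\ge2}\mathbb E[Q_m^2;\,Q_m^2>c]$ tends to $0$ as $c\to\infty$.*

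For bounded $n_i$ only finitely many $m$ matter, and dominated convergence can replace the lemma.

*Proof.* By the second form in (2.2), the central limit theorem and the law of large numbers, $Q_m\xrightarrow{D}Q=Z^2-1$ with $Z$ standard normal. By (2.4), $\mathbb E[Q_m^2]=v_m\to2=\mathbb E[Q^2]$. Since $Q$ has no atoms, for each $c>0$,

$$\mathbb E[Q_m^2;\,Q_m^2>c]=v_m-\mathbb E[Q_m^2;\,Q_m^2\le c]\longrightarrow\mathbb E[Q^2;\,Q^2>c].$$

Given $\varepsilon>0$, choose $c$ so that this limit is below $\varepsilon$. The left side is then below $\varepsilon$ for all but finitely many $m$, and increasing $c$ takes care of those. □

*Proof of (2.6).* The $q(\mathbf e_i)$ are independent and centered, with total variance $V_k=\sum_iv_{n_i}\ge2k$. For every $\varepsilon>0$,

$$\frac1{V_k}\sum_{i=1}^k\mathbb E[Q_{n_i}^2;\,Q_{n_i}^2>\varepsilon V_k]\le\frac12h(2\varepsilon k)\to0,$$

so Lindeberg's theorem applies to their sum. Moreover $\mathbb E[q(\mathbf e)^2]=v_n\le4$ and $s_n^2=V_k-v_n$. Hence $q(\mathbf e)/s_n\xrightarrow{\mathbb P}0$ and $s_n^2/V_k\to1$, and (2.3) yields

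$$nB_n/s_n\xrightarrow{D}\mathcal N(0,1).\tag{A.1}$$

Since $s_n\le2\sqrt k=o(n)$, it follows that $B_n\xrightarrow{\mathbb P}0$. By the law of large numbers,

$$W_n=S^2(\mathbf e)-B_n\xrightarrow{\mathbb P}1=\sigma_e^2.\tag{A.2}$$

Now (2.5), (A.1), (A.2) and Slutsky's theorem give (2.6). □

## Appendix B: Proof of (2.8)

Let $N$ bound the $n_i$. By (2.5), $s_n/\sqrt n\to2\sqrt\lambda$. This limit is positive because $s_n^2\ge2k-4$ and $n\le Nk$.

Let $J_n^0$ be the statistic computed from the errors alone, so that $J_n^0\xrightarrow{D}\mathcal N(0,1)$ by (2.6). Adding the effects $b_i$ does not change $W_n$, so $W_n\xrightarrow{\mathbb P}\sigma_e^2$ by (A.2). Only the total sample variance changes. With $\bar b=n^{-1}\sum_in_ib_i$,

$$(n-1)\{S^2(\mathbf Y)-S^2(\mathbf e)\}=\sum_in_ib_i^2-n\bar b^2+2R_n,\qquad R_n=\sum_{i,j}(b_i-\bar b)e_{ij}.\tag{B.1}$$

The last two terms are $o_{\mathbb P}(\sqrt n)$, because independence gives

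$$\mathbb E[n\bar b^2]=\frac1n\sum_in_i^2\,\mathbb E[b_i^2]\le N\sigma_b^2,\qquad \mathbb E[R_n^2]=\sigma_e^2\,\mathbb E\Big[\sum_in_i(b_i-\bar b)^2\Big]\le\sigma_e^2\delta^2\sqrt n.$$

For the first term we claim that

$$n^{-1/2}\sum_in_ib_i^2\xrightarrow{\mathbb P}\delta^2.\tag{B.2}$$

Under (a), the left side has mean $\delta^2$ and variance at most $N\max_i\mathbb E[b_i^4]\to0$. Under (b), it differs from $\delta^2$ by

$$\frac{\delta^2}{n}\sum_{m=2}^Nm\sum_{i:\,n_i=m}(u_i^2-1).$$

Each inner sum has at most $n$ independent centered terms with one fixed law, so it is $o_{\mathbb P}(n)$ by the law of large numbers. This proves (B.2).

By (2.5), (B.1) and (B.2), on the event $\{W_n>0\}$, whose probability tends to one,

$$J_n-J_n^0=\frac{n\{S^2(\mathbf Y)-S^2(\mathbf e)\}}{s_nW_n}=\frac n{n-1}\cdot\frac{\delta^2+o_{\mathbb P}(1)}{(s_n/\sqrt n)\,W_n}\xrightarrow{\mathbb P}\frac{\delta^2}{2\sigma_e^2\sqrt\lambda}.$$

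Slutsky's theorem gives (2.8). □

## References

[1] Akritas, M. and Arnold, S. (2000). Asymptotics for analysis of variance when the number of levels is large. *J. Amer. Statist. Assoc.* **95** 212–226.

[2] Akritas, M. G. and Papadatos, N. (2004). Heteroscedastic one-way ANOVA and lack-of-fit tests. *J. Amer. Statist. Assoc.* **99** 368–382.

[3] Bhattacharya, B. B., Das, S., Mukherjee, S. and Mukherjee, S. (2022). Fluctuations of quadratic chaos. arXiv:2203.02850.

[4] Billingsley, P. (1995). *Probability and Measure*, 3rd ed. Wiley, New York.

[5] Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley, New York.

[6] Boos, D. D. and Brownie, C. (1995). ANOVA and rank tests when the number of treatments is large. *Statist. Probab. Lett.* **23** 183–191.

[7] de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* **75** 261–277.

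[8] Dung, N. T. (2019). Rates of convergence in the CLT for nonlinear statistics under relaxed moment conditions. arXiv:1905.07564.

[9] Nobre, J. S., Singer, J. M. and Batista, M. J. (2020). Improved $U$-tests for variance components in one-way random effects models. *Braz. J. Probab. Stat.* **34** 464–477.

[10] Nobre, J. S., Singer, J. M. and Sen, P. K. (2013). $U$-tests for variance components in linear mixed models. *TEST* **22** 580–605.

[11] Nobre, J. S., Singer, J. M. and Silvapulle, M. J. (2008). $U$-tests for variance components in one-way random effects models. In *Beyond Parametrics in Interdisciplinary Research: Festschrift in Honor of Professor Pranab K. Sen*. IMS Collections **1** 197–210. arXiv:0805.2316.

[12] Orme, C. D. and Yamagata, T. (2006). The asymptotic distribution of the $F$-test statistic for individual effects. *Econom. J.* **9** 404–422.

[13] Pinheiro, A., Sen, P. K. and Pinheiro, H. P. (2009). Decomposability of high-dimensional diversity measures: Quasi-$U$-statistics, martingales and nonstandard asymptotics. *J. Multivariate Anal.* **100** 1645–1656.
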